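\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ev}{\mathcal{E}_n}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks
\begin{document}

\begin{center}
{\LARGE\bfseries The exact rate of convergence of over-parametrized deep neural network estimates learned without regularization}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
We determine what takes the place of the regularization term when an over-parametrized deep logistic network is trained without one. Consider $K$ parallel networks of depth $L$ and width $r$, with input weights initialized on $[-A,A]$ and hidden weights on $[-B,B]$, where $rB\ge8$. If $K$ is at least a large power of the sample size $n$, the estimate is governed by the single number
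\[
R=A\cdot(rB/4)^{L-1}\cdot\log K=n^{\rho+o(1)}.
\]
It is universally consistent for bounded predictors if $0<\rho<1/d$, and it is not if $\rho>1/d$. Its maximal $L_2$ error for $(p,C)$-smooth regression functions is $R^{-2p}+\min\{R^d/n,1\}$, from above and from below, up to a factor $n^\epsilon$. This holds for gradient descent over a wide range of training times, and for full-batch Adam. In particular, from an initial distribution that does not depend on $n$, networks of logarithmic depth and polynomial size nearly attain the minimax rate for every $p>0$, whereas networks of depth $o(\log n)$ need size $\exp(n^{1/(2p+d)+o(1)})$. We also disprove the conjecture of Drews and Kohler that their rate $n^{-1/(1+d)}$ is an artefact of their proof.

\medskip
\noindent\textit{AMS classification:} Primary 62G08; secondary 62G20.

\noindent\textit{Key words and phrases:} Adam, depth separation, gradient descent, lower bounds, neural networks, over-parametrization, rate of convergence, universal consistency.

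\section{Introduction}

\subsection{Deep learning}
Deep networks often have far more weights than there are observations, and they are often trained without a penalty. Drews and Kohler (2023) proved that this can be statistically sound. Their estimate applies gradient descent to the plain empirical $L_2$ risk. It is universally consistent for bounded predictors, and its error is at most about $n^{-1/(1+d)}$ for H\"older exponents $1/2\le p\le1$.

Hence something other than a penalty limits the complexity of this estimate. Upper bounds alone cannot identify it, and they leave three questions open. How large may the network become before it overfits? Is the rate $n^{-1/(1+d)}$ due to the estimate or to the proof? And is depth of any use? In the known bounds the depth is fixed, and the rate comes from initial weights that grow like a power of $n$. We answer the three questions by computing the exponent of the error as a function of the parameters of the estimate.

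\subsection{Nonparametric regression}
Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d.\ in $\R^d\times\R$ with $\EXP Y^2<\infty$. An estimate $m_n$ of $m(x)=\EXP\{Y|X=x\}$ is computed from the $n$ indexed pairs and judged by its $L_2$ error
\[
\|m_n-m\|_X^2=\int|m_n(x)-m(x)|^2\,\PROB_X(dx).
\]

\begin{definition}
Write $p=k+\gamma$ with $k\in\N_0$ and $0<\gamma\le1$. A function on $\R^d$ is $(p,C)$-smooth if its partial derivatives of order $k$ are H\"older continuous with exponent $\gamma$ and constant $C$. For $C\ge1$, the class $\mathcal D(p,C)$ consists of all distributions for which $X\in[0,1]^d$ a.s., $\EXP\exp(Y^2/C^2)\le e$, and $m$ is $(p,C)$-smooth with $\|m\|_\infty\le C$.
\end{definition}

The minimax rate for this class is $n^{-2p/(2p+d)}$ (Stone (1982), Gy\"orfi et al.\ (2002)).

\subsection{Main results}
We keep the topology of Drews and Kohler (2023), a linear combination of $K_n$ fully connected networks of width $r$. We let their depth $L_n$ and the ranges $A_n,B_n$ of the initial weights vary, and we allow $K_n$ to be exponentially large. Define the \emph{resolution}
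\begin{equation}\label{res}
R_n=A_n\cdot\left(\frac{rB_n}{4}\right)^{L_n-1}\cdot\log K_n .
\end{equation}
For sufficiently large $K_n$ the trained network behaves like a least squares fit with bandwidth $1/R_n$. Universal consistency is lost when $R_n$ passes $n^{1/d}$ (Theorem \ref{th1}). Below this threshold the maximal error over $\mathcal D(p,C)$ is
\[
R_n^{-2p}+\frac{R_n^d}{n}
\]
up to a factor $n^{\pm\epsilon}$ (Theorem \ref{th2}). Thus one additional layer has the effect of multiplying the input weights by $rB_n/4$, or of raising $K_n$ to the power $rB_n/4$.

The rate $n^{-1/(1+d)}$ turns out to be exact for the estimate of Drews and Kohler, even if $m=0$ (Theorem \ref{th3}). With fixed ranges $A,B$ and polynomial size, depth of order $\log n$ is necessary and sufficient for the minimax rate (Theorem \ref{th4}). Training with Adam leads to the same law (Theorem \ref{th5}).

\subsection{Discussion of related results}
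The closest results are upper bounds. Consistency and rates for penalized versions of the estimate are due to Drews and Kohler (2024) and Kohler and Krzy\.zak (2022). After the penalty had been removed by Drews and Kohler (2023), Kohler (2025) obtained the rate $n^{-2p/(2p+d)+\epsilon}$ for $p\ge1/2$. Kohler, Krzy\.zak and Molinero R\"omer (2026) reduced the factor $n^\epsilon$ to a power of $\log n$ for randomly pruned networks. These rates use a fixed depth and initial weights of size about $n^{1/(2p+d)}$. Fu and Wang (2026) study which scale of the inner weights suffices for approximation by shallow sigmoidal networks, and Zhou et al.\ (2026) transfer rates from kernel methods to smooth deep networks. Negative results for networks trained to near interpolation are given by Kohler and Krzy\.zak (2021) and Lai et al.\ (2023). We know of no earlier matching upper and lower bounds in terms of initialization, depth and size.

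Two of the factors in (\ref{res}) have precursors. For analytic kernels, capacity grows only like a power of the logarithm of the norm (Belkin (2018)), and a fixed Gaussian kernel gives only logarithmic rates (van der Vaart and van Zanten (2011)). The exponential growth of oscillations with depth appears in Poole et al.\ (2016) for random networks and in Telgarsky (2016) for approximation. Safran and Lee (2022) separate two constant depths by gradient descent in high dimension. Our separation is of a different kind: it concerns a classical smoothness class in fixed dimension, and it is relative to a given initial distribution.

Our proofs borrow several devices. The combination of a descent inequality with convexity in the outer weights is Lemma 1 of Drews and Kohler (2023), and the control of complexity through smoothness is used in Drews and Kohler (2024). Waves are written as mixtures of steps as in Barron (1993), and mixtures are sampled as in Rahimi and Recht (2008). Producing polynomials from a smooth activation function is classical (cf.\ Mhaskar (1996)). The main new ingredient is an approximation result which reaches the full resolution (\ref{res}) although it specifies the hidden weights only up to a constant error (Lemmas \ref{le3}--\ref{le5}). This is what keeps $K_n$ polynomial at logarithmic depth.

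\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\|\cdot\|_\infty$ for the supremum norm of a vector or function. The norm of $L_2(\PROB_X)$ is $\|\cdot\|_X$, and $\|g-Y\|_n^2=\frac1n\sum_{i=1}^n|g(X_i)-Y_i|^2$. Truncation at level $\beta$ is $T_\beta z=\max\{-\beta,\min\{\beta,z\}\}$. Expectations refer to both the data and the initialization.

\subsection{Outline}
Section \ref{se2} describes the estimate, Section \ref{se3} states the theorems, and Section \ref{se4} proves them.

\section{Definition of the estimate}\label{se2}
Let $\sigma(z)=1/(1+e^{-z})$ and fix $r\in\N$. A subnetwork with weight vector $\theta=(w^{(l)}_{i,j})$ computes $\phi_\theta(x)=\sigma(z_1^{(L_n)})$, where for $i=1,\dots,r$ and $l=1,\dots,L_n-1$
\[
z_i^{(1)}=\sum_{j=1}^dw^{(0)}_{i,j}x^{(j)}+w^{(0)}_{i,0},\qquad
z_i^{(l+1)}=\sum_{j=1}^rw^{(l)}_{i,j}\sigma(z_j^{(l)})+w^{(l)}_{i,0}.
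\]
We call the $w^{(0)}_{i,j}$ input weights and the other components of $\theta$ hidden weights. The whole network and its empirical $L_2$ risk are
\[
f_\bw=\sum_{k=1}^{K_n}a_k\phi_{\theta_k},\qquad
F_n(\bw)=\|f_\bw-Y\|_n^2,\qquad
\bw=(a,\boldsymbol\theta)=((a_k)_k,(\theta_k)_k).
\]
Initially $a^{(0)}=0$, the input weights are uniform on $[-A_n,A_n]$, and the hidden weights are uniform on $[-B_n,B_n]$. They are independent of each other and of the data. All weights are trained:
\begin{equation}\label{gd}
\bw^{(t+1)}=\bw^{(t)}-\lambda_n\nabla F_n(\bw^{(t)})\qquad(t=0,\dots,t_n-1).
\end{equation}
The estimate is $m_n=T_{\beta_n}f_{\bw^{(t_n)}}$, where $\beta_n=c_1\log n$ for some $c_1>0$.

We use the following assumptions, in which $\kappa$ is a constant and $n$ is large.
\begin{itemize}
\item[(A1)] $A_n\ge1$, $rB_n\ge8$, $L_n\ge2$, and $\log R_n/\log n\to\rho\in[0,\infty)$.
\item[(A2)] $K_n\ge n^\kappa$, $\lambda_n\le K_n^{-3/2}$ and $K_n^{-1/4}\le\lambda_nt_n\le K_n^{1/4}$. If $\lambda_nt_n>1$, then also $K_n\ge n^{\kappa L_n}$.
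\end{itemize}
Drews and Kohler (2023) use a fixed depth, $\rho=1/(1+d)$ and the training time $\lambda_nt_n=1$.

\section{Main results}\label{se3}

\subsection{Universal consistency}
\begin{theorem}\label{th1}
For every $\rho>0$ there is $\kappa=\kappa(d,r,\rho)$ such that (A1) and (A2) imply the following.

\textbf{a)} If $\rho<1/d$, then $\|m_n-m\|_X^2\to0$ in probability for every distribution with bounded $X$ and $\EXP Y^2<\infty$.

\textbf{b)} If $\rho>1/d$, there is a distribution with $X\in[0,1]^d$, $|Y|=1$ and $m=0$ for which $\|m_n-m\|_X^2$ does not tend to zero in probability.
\end{theorem}

\begin{remark}
Drews and Kohler (2023) assume that $K_n$ grows at most polynomially. With their initialization and $K_n=\lceil\exp(n^\gamma)\rceil$, $\gamma>0$, Theorem \ref{th1} gives universal consistency for $\gamma<1/(d(d+1))$ and its failure for $\gamma>1/(d(d+1))$. At fixed depth, any polynomial training time is admissible if $K_n$ is a large enough power of $n$.
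\end{remark}

\subsection{Rate of convergence for $(p,C)$-smooth regression functions}
\begin{theorem}\label{th2}
Let $p>0$, $C\ge1$, $\rho\ge0$, $\epsilon>0$, and set
\[
e(\rho)=\min\big\{2p\rho,\ \max\{1-d\rho,0\}\big\}.
\]
There is $\kappa=\kappa(d,r,p,\rho,\epsilon)$ such that (A1) and (A2) imply, for all large $n$,
\[
n^{-e(\rho)-\epsilon}\le\sup_{\mathcal D(p,C)}\EXP\|m_n-m\|_X^2\le n^{-e(\rho)+\epsilon}.
\]
The lower bound remains true if $m$ is required to depend on $x^{(1)}$ only. If $\rho\le1/d$ and $\log K_n=n^{o(1)}$, one may in addition require $X$ to be uniform on $[0,1]^d$.
\end{theorem}

\begin{remark}
The exponent $e(\rho)$ equals the minimax exponent $2p/(2p+d)$ exactly when $\rho=1/(2p+d)$. This is possible for every $p>0$ and every width, including $r=1$.
\end{remark}

\begin{remark}
Least squares networks attain dimension-free rates in hierarchical composition models (Schmidt-Hieber (2020), Kohler and Langer (2021)). Kohler (2025, Remark 3) asks whether his result on gradient descent extends to these models. For the strongly over-parametrized estimates of Section \ref{se2} the answer is negative. Whatever $A_n,B_n,L_n$ satisfy (A1), the exponent is at most $2p/(2p+d)$, even for functions of one coordinate.
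\end{remark}

Remark 3 of Drews and Kohler (2023) conjectures that the suboptimality of their rate for $p>1/2$ is caused by the proof. The next theorem disproves this for exactly the parameters of their Theorem 2.

\begin{theorem}\label{th3}
Fix $L\ge2$ and $r\ge2d$, and let
\[
A_n=8d(\log n)^2n^{\frac1{1+d}},\quad B_n=20d(\log n)^2,\quad K_n=n^{6d+r+2},\quad t_n\ge K_n^{3/2},\quad\lambda_n=1/t_n.
\]
Let $X$ be uniform on $[0,1]^d$ and let $Y$ be an independent symmetric random sign, so that $m=0$. Then for every $\epsilon>0$ and all large $n$
\[
\EXP\|m_n-m\|_X^2\ge n^{-\frac1{1+d}-\epsilon}.
\]
\end{theorem}

\subsection{Rate of convergence for a fixed initialization}
\begin{theorem}\label{th4}
Let $p>0$ and $C\ge1$. Let $A_n=A\ge1$ and $B_n=B\ge8/r$ be constant, and set $t_n=K_n^2$ and $\lambda_n=1/t_n$.

\textbf{a)} For every $\epsilon>0$ there is $\kappa$ such that
\[
L_n=1+\left\lceil\frac{\log n}{(2p+d)\log(rB/4)}\right\rceil\quad\text{and}\quad K_n=\lceil n^\kappa\rceil
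\]
give $\sup_{\mathcal D(p,C)}\EXP\|m_n-m\|_X^2\le n^{-\frac{2p}{2p+d}+\epsilon}$ for all large $n$.

\textbf{b)} Let $2\le L_n=o(\log n)$, $K_n\ge n^5$ and $\log K_n=n^{\rho+o(1)}$ with $0\le\rho\le1/(2p+d)$. Then
\[
\sup_{\mathcal D(p,C)}\EXP\|m_n-m\|_X^2=n^{-2p\rho+o(1)}.
\]
\end{theorem}

\begin{remark}
In a) the numbers of weights and of gradient steps are polynomial in $n$. By b), a network of polynomial size and depth $o(\log n)$ attains no polynomial rate at all. At such a depth the minimax exponent is first reached at $K_n=\exp(n^{1/(2p+d)+o(1)})$.
\end{remark}

\subsection{Training with Adam}
Fix $\mu_1,\mu_2\in(0,1)$ with $\mu_1^2<\mu_2$, for example the default values $0.9$ and $0.999$, and let $\zeta_n\in(0,1]$ be arbitrary. With $G_t=\nabla F_n(\bw^{(t)})$ and componentwise operations, full-batch Adam (Kingma and Ba (2015)) replaces (\ref{gd}) by
\[
\bw^{(t+1)}=\bw^{(t)}-\lambda_n\frac{\hat m_t}{\sqrt{\hat v_t}+\zeta_n},\qquad
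\hat m_t=\frac{\sum_{j=0}^t\mu_1^{j}G_{t-j}}{\sum_{j=0}^t\mu_1^{j}},\quad
\hat v_t=\frac{\sum_{j=0}^t\mu_2^{j}G_{t-j}^2}{\sum_{j=0}^t\mu_2^{j}}.
\]

\begin{theorem}\label{th5}
Theorems \ref{th1} and \ref{th2} hold for Adam, with $\kappa$ depending also on $\mu_1,\mu_2$, if (A2) is replaced by
\[
K_n\ge n^\kappa,\qquad\lambda_n\le K_n^{-6},\qquad K_n^{-1/4}\le\lambda_nt_n\le L_n^{-1/2}.
\]
\end{theorem}

\begin{remark}
Our results concern exponents of $n$. We have not optimized $\kappa$ or the step sizes, and Theorem \ref{th1} leaves the case $\rho=1/d$ open.
\end{remark}

\section{Proofs}\label{se4}
Throughout, (A1) holds, $n$ is large, and the index $n$ is often dropped. We fix $\alpha\in\N$ with $X\in[-\alpha,\alpha]^d$, and take $\alpha=1$ if $X\in[0,1]^d$. The letter $c$ denotes positive constants that may change at each occurrence. In a power $n^c$ or $n^{cL}$ the constant depends only on $d,r,\rho,\epsilon$, never on $\kappa$ or $\alpha$. So $n^c$ is below any prescribed positive power of $K$ once $\kappa$ is large.

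Let $\Theta\subset\R^D$ be the box on which $\theta_k^{(0)}$ is uniformly distributed, and set $\Gamma=rB/4\ge2$. By (A1),
\[
D\le cL\le c\log n\qquad\text{and}\qquad\max\{A,B^{L-1},\log K\}\le n^c.
\]

\subsection{Auxiliary results for the proof of Theorem \ref{th1}}
We use four standard facts.
\begin{itemize}
\item[(F1)] Let a function be holomorphic and bounded by $M$ on a polydisc of radius $h$ with real center. On the concentric real cube of side $h$ it is within $M2^{-s}$ of its Taylor polynomial of total degree $s$. (Apply Cauchy's estimates on complex lines through the center.)
\item[(F2)] Markov's inequality: on a cube $Q$ of side $\ell$, the partial derivatives of a polynomial $P$ of degree at most $s$ are bounded by $2s^2\ell^{-1}\sup_Q|P|$.
\item[(F3)] If $V$ is a linear space of functions and $0<\delta<\beta/2$, then $T_\beta V$ has a $\delta$-cover of size at most $3(6e\beta/\delta)^{2(\dim V+1)}$ in $L_1$ of any probability measure (Gy\"orfi et al.\ (2002), Lemma 9.2 and Theorems 9.4, 9.5).
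\item[(F4)] Jackson's theorem (Timan (1963), Chapter 5): let $\mathcal T_N$ be the space of real trigonometric polynomials with frequencies in $\alpha^{-1}\{-N,\dots,N\}^d$. A $(p,C')$-smooth function with period $2\pi\alpha$ in each variable is uniformly within $c(p,d,\alpha)C'N^{-p}$ of $\mathcal T_N$. Likewise, a function on $[0,1]$ with Lipschitz constant $C'$ is within $cC'/N$ of an algebraic polynomial of degree $N$.
\end{itemize}

Let $\Theta^+$ be the convex set of points at Euclidean distance at most $2(\log n)^{1/4}$ from $\Theta$. Define $h$ and $s$ by
\[
\frac1h=A\Gamma^{L-1}\exp\left(\frac{3\sqrt L(\log n)^{1/4}}{B}\right)(\log n)^3,\qquad
s=\lceil2\log_2K+(\log n)^2\rceil .
\]
Then $1/h=A\Gamma^{L-1}n^{o(1)}$ and $s/h=n^{\rho+o(1)}$. The first lemma shows that a subnetwork cannot vary on scales below $h$.

\begin{lemma}\label{le1}
The map $(\theta,x)\mapsto\phi_\theta(x)$ extends holomorphically to the polydisc of radius $h$ around each point of $\Theta^+\times[-\alpha,\alpha]^d$, and is bounded by one there. In particular, on $\Theta^+\times[-\alpha,\alpha]^d$ its first and second partial derivatives are bounded by $1/h$ and $2/h^2$.
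\end{lemma}

\begin{proof}
For $z=u+iv$ with $|v|\le1$ we have $\operatorname{Re}e^{-z}>0$, hence $|\sigma(z)|\le1$. Moreover
\[
|\operatorname{Im}\sigma(z)|=\frac{|\sin v|}{2(\cosh u+\cos v)}\le\frac12\tan\frac{|v|}2\le\frac{|v|}4(1+v^2).
\]
Take a point of the polydisc. As $\sqrt Dh\le1$, the real part of its weight vector is within $3(\log n)^{1/4}$ of $\Theta$. So $|\operatorname{Re}w^{(l)}_{i,j}|\le B+\delta_l$ for $l\ge1$, where $\delta_l\ge0$ and $\sum_l\delta_l^2\le9\sqrt{\log n}$. The numbers $\Gamma_l=r(B+\delta_l)/4\ge1$ therefore satisfy
\[
\prod_{l=1}^{L-1}\Gamma_l\le\Gamma^{L-1}\exp\Big(\sum_l\delta_l/B\Big)\le\frac1{Ah(\log n)^3}.
\]
Let $v_l=\max_i|\operatorname{Im}z_i^{(l)}|$. Then $v_1\le cAh\log n$, and $v_l\le1/L$ implies
\[
v_{l+1}\le\Gamma_l(1+L^{-2})v_l+(r+1)h.
\]
By induction, $v_l\le e\,(v_1+L(r+1)h)\prod_j\Gamma_j\le c/(\log n)^2\le1/L$ for all $l$. This proves the first assertion. The second is Cauchy's estimate.
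\end{proof}

Next we analyze gradient descent. We abbreviate $F_0=F_n(\bw^{(0)})=\frac1n\sum_iY_i^2$.

\begin{lemma}\label{le2}
Assume (A2), where $\kappa\ge3\rho+2$ if $\lambda t_n\le1$, and $\kappa$ is sufficiently large otherwise. Outside a set of initializations of probability at most $n^{-4}$, the following holds for all data with $F_0\le\sqrt{\log n}$. We have $\theta_k^{(t_n)}\in\Theta^+$ for all $k$, $\sum_k|a_k^{(t_n)}|\le K$ and $F_n(\bw^{(t_n)})\le F_0$. Furthermore, for every $a^*\in\R^K$,
\begin{equation}\label{opt}
F_n(\bw^{(t_n)})\le\left(\sqrt{F_n(a^*,\boldsymbol\theta^{(0)})}+\frac{\|a^*\|\sqrt{\lambda t_n}\log n}{h}\right)^2+\frac{\|a^*\|^2}{2\lambda t_n}+\frac{F_0}{t_n}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{First step: descent.} Let $\mathcal W$ be the convex set on which $\|a\|\le2K^{1/8}(\log n)^{1/4}$ and all $\theta_k\in\Theta^+$. The Hessian of $f_\bw(x)$ in $\bw$ is block diagonal, with one block per subnetwork. So on $\mathcal W$ Lemma \ref{le1} gives
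\[
|f_\bw|\le K^{5/8}n^{o(1)},\quad\|\nabla f_\bw\|^2\le K+K^{1/4}n^{2\rho+o(1)}\le2K,\quad\|\nabla^2f_\bw\|\le K^{1/8}n^{2\rho+o(1)}.
\]
Hence $\|\nabla^2F_n\|\le4K+K^{3/4}n^{2\rho+o(1)}\le K^{3/2}\le1/\lambda$ on $\mathcal W$. As long as the iterates stay in $\mathcal W$, Taylor's formula yields
\begin{equation}\label{desc}
F_n(\bw^{(t+1)})\le F_n(\bw^{(t)})-\frac\lambda2\|\nabla F_n(\bw^{(t)})\|^2,
\end{equation}
and the Cauchy--Schwarz inequality then yields
\begin{equation}\label{path}
\|\bw^{(t)}-\bw^{(0)}\|\le\sum_{j<t}\lambda\|\nabla F_n(\bw^{(j)})\|\le\sqrt{2\lambda tF_0}.
\end{equation}
A step from a point of $\mathcal W$ with $F_n\le F_0$ has length at most $2\lambda\sqrt{2KF_0}\le K^{-1/2}$. By induction, the constraint on $a$ is therefore never violated. If $\lambda t_n\le1$, the same is true of the constraints on the $\theta_k$.

\emph{Second step: long training times.} Let $\lambda t_n>1$ and $\delta=h/(20Ds^2)\ge n^{-c}$. We add to the induction the claim
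\begin{equation}\label{stay}
\max_k\|\theta_k^{(t)}-\theta_k^{(0)}\|_\infty\le\delta ,
\end{equation}
which ensures that the next iterate is in $\mathcal W$. Partition $\Theta$ into congruent cells with side lengths in $[\delta/2,\delta]$. Each has probability at least $n^{-cL}\ge2K^{-1/8}$. By Chernoff's bound, with probability at least $1-n^{-4}$ every cell contains at least $K^{7/8}$ of the $\theta_k^{(0)}$. Assume this, and assume (\ref{stay}) up to time $t$. Set
\[
g_t(\theta)=\frac2n\sum_{i=1}^n(f_{\bw^{(t)}}(X_i)-Y_i)\phi_\theta(X_i).
\]
At time $t$ we have $\partial F_n/\partial a_k=g_t(\theta_k^{(t)})$ and $\nabla_{\theta_k}F_n=a_k^{(t)}\nabla g_t(\theta_k^{(t)})$. On the polydiscs of Lemma \ref{le1}, $|g_t|\le2\sqrt{F_0}$.

We bound $g_t$ by a norming set argument (cf.\ Jetter, St\"ockler and Ward (1999)). Let $\Theta'=\Theta+[-\delta,\delta]^D$, and let $Q\subseteq\Theta'$ be a cube of side $h$. By (F1), $g_t$ is within $K^{-2}$ of a polynomial $P$ of degree $s$ on $Q$. Choose a subcube of $Q$ of side $6\delta$ containing a maximum point of $|P|$. Its center lies in one of the cells. For each $k$ initialized in this cell, $\theta_k^{(t)}$ lies in $Q$ and has sup-distance at most $5\delta$ from the maximum point. So $|P(\theta_k^{(t)})|\ge\frac12\sup_Q|P|$ by (F2). One of these $k$ satisfies $|g_t(\theta_k^{(t)})|\le K^{-7/16}\|\nabla F_n(\bw^{(t)})\|$. Consequently
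\[
\sup_{\Theta'}|g_t|\le2K^{-7/16}\|\nabla F_n(\bw^{(t)})\|+3K^{-2}.
\]
The same holds at all earlier times, so (\ref{path}) gives $|a_k^{(j)}|\le K^{-5/16}\log n$ for all $k$ and $j\le t$. By Cauchy's estimate,
\[
\|\theta_k^{(t+1)}-\theta_k^{(0)}\|_\infty\le K^{1/4}\cdot K^{-5/16}\log n\cdot\frac{2\sqrt{F_0}}h\le K^{-1/16}n^c\le\delta.
\]
This completes the induction.

\emph{Third step: proof of (\ref{opt}).} As in Lemma 1 of Drews and Kohler (2023), convexity in $a$ gives
\[
F_n(\bw^{(t)})-F_n(a^*,\boldsymbol\theta^{(t)})\le\frac{\|a^{(t)}-a^*\|^2-\|a^{(t+1)}-a^*\|^2}{2\lambda}+\frac\lambda2\|\nabla_aF_n(\bw^{(t)})\|^2.
\]
We average over $t<t_n$ and use (\ref{desc}) to obtain
\[
F_n(\bw^{(t_n)})\le\max_tF_n(a^*,\boldsymbol\theta^{(t)})+\frac{\|a^*\|^2}{2\lambda t_n}+\frac{F_0}{t_n}.
\]
By Lemma \ref{le1} and (\ref{path}), replacing $\boldsymbol\theta^{(t)}$ by $\boldsymbol\theta^{(0)}$ changes the network with outer weights $a^*$ by at most $\|a^*\|\sqrt D\,h^{-1}\sqrt{2\lambda t_nF_0}$. This implies (\ref{opt}).
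\end{proof}

The next three lemmas show that the limit set by Lemma \ref{le1} is attained. We first find a set of hidden weights for which every layer increases the slope by almost $\Gamma$. Put $e_i=(-1)^{i+1}$. For a vector $v$ of hidden weights and $u\in\R$, let $y_v(u)$ be the value of $z_1^{(L)}$ when $z_i^{(1)}=e_iu$ for all $i$.

\begin{lemma}\label{le3}
Let $0<\eta\le1/4$. Let $\mathcal V$ be the set of vectors of hidden weights in $[-B,B]$ with
\[
|w^{(l)}_{i,j}-e_ie_jB|\le\frac{\eta^2}{r+1}\quad(j\ge1),\qquad
\Big|w^{(l)}_{i,0}+\frac{e_iB}2\sum_{j=1}^re_j\Big|\le\frac{\eta^2}{r+1}.
\]
Its probability under the initialization is at least $(\eta^2/(2B(r+1)))^{r(r+1)(L-1)}$. For $v\in\mathcal V$ the function $y_v$ is strictly increasing, has a zero $u_v\in[-1/2,1/2]$, and satisfies
\[
y_v'(u)\ge\Lambda:=((1-3\eta^2)\Gamma)^{L-1}\quad\text{whenever }|y_v(u)|\le\eta.
\]
\end{lemma}

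\begin{proof}
The bound on the probability holds because $\sum_je_j\in\{0,1\}$. Put $\psi(z)=\sigma(z)-\frac12=\frac12\tanh(z/2)$ and $\tilde z_i^{(l)}=e_iz_i^{(l)}$, so that $\sigma(z_j^{(l)})=\frac12+e_j\psi(\tilde z_j^{(l)})$. Define $\bar z^{(1)}=u$ and $\bar z^{(l+1)}=B\sum_j\psi(\tilde z_j^{(l)})$. The definition of $\mathcal V$ gives $|\tilde z_i^{(l)}-\bar z^{(l)}|\le\eta^2$ for all $i,l$. Also
\begin{equation}\label{chain}
\frac{d\tilde z_i^{(l+1)}}{du}=\sum_{j=1}^re_ie_jw_{i,j}^{(l)}\,\psi'(\tilde z_j^{(l)})\,\frac{d\tilde z_j^{(l)}}{du},
\end{equation}
where all coefficients are positive. So $y_v$ is strictly increasing.

If $\bar z^{(l)}\ge2\eta$, then $\bar z^{(l+1)}\ge8\psi(3\eta/2)=4\tanh(3\eta/4)\ge2\eta$, and finally $y_v(u)\ge2\eta-\eta^2>\eta$. The symmetric statement holds for $\bar z^{(l)}\le-2\eta$. Taking $l=1$ gives a zero in $[-2\eta,2\eta]$. It also follows that $|y_v(u)|\le\eta$ forces $|\tilde z_j^{(l)}|\le3\eta$ for all $j,l$. Since $\psi'(z)\ge(1-z^2/4)/4$, the coefficients in (\ref{chain}) then sum to at least $(\Gamma-\eta^2/4)(1-9\eta^2/4)\ge(1-3\eta^2)\Gamma$.
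\end{proof}

Large outer weights make the transition steeper still. This is the origin of the factor $\log K$.

\begin{lemma}\label{le4}
For $0<\gamma\le1$ and $0<\delta\le1/2$ there is a finite sum $H(y)=\sum_i\nu_i\sigma(y+b_i)$ with $b_i\in[0,1/r]$ such that
\[
\|H\|_\infty\le2,\qquad|H(y)-1_{\{y>0\}}|\le\delta\quad(|y|\ge\gamma),\qquad\sum_i|\nu_i|\le\delta^{-c/\gamma}.
\]
Here $c$ depends only on $r$.
\end{lemma}

\begin{proof}
\emph{First step: a polynomial in $\sigma$.} We follow Diakonikolas et al.\ (2010). By (F4) there is a polynomial $P_0:[0,1]\to[0,1]$ of degree at most $c/\gamma$ with $P_0\le1/4$ on $[0,\frac12-\frac\gamma5]$ and $P_0\ge3/4$ on $[\frac12+\frac\gamma5,1]$. Let $P_1(t)$ be the probability that a binomial variable with parameters $k=\lceil8\log(4/\delta)\rceil$ and $P_0(t)$ exceeds $k/2$. Write
\[
P(t)=P_1(t)-P_1(0)=\sum_{j<M_0}p_jt^{j+1},\qquad M_0\le c\gamma^{-1}\log(1/\delta).
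\]
For $|y|\ge\gamma$ we have $|\sigma(y)-\frac12|\ge\gamma/5$, so Hoeffding's inequality gives $|P(\sigma(y))-1_{\{y>0\}}|\le\delta/2$. Since $|P|\le1$ on $[0,1]$, interpolation at equidistant nodes shows $\sum_j|p_j|\le e^{cM_0}$.

\emph{Second step: from powers to shifts.} Let $q_0=1/(4r)$, $q_i=iq_0/M$ and $b_i=\log(1+q_i)$ for $i=1,\dots,M$. Let $\ell_i$ be the Lagrange polynomials of the nodes $q_1,\dots,q_M$. With $t=\sigma(y)$ we have $\sigma(y+b_i)=(1+q_i)t/(1+q_it)$, and therefore
\begin{equation}\label{lagr}
\sum_{i=1}^M\ell_i(q)\frac{\sigma(y+b_i)}{1+q_i}=\frac t{1+qt}\left(1-\prod_{i=1}^M\frac{t(q_i-q)}{1+q_it}\right).
\end{equation}
Indeed, both sides are polynomials in $q$ of degree less than $M$ that agree at the nodes. For complex $|q|=q_0$ the product has modulus at most $2^{-M}$, and
\[
\sum_i\max_{|q|=q_0}|\ell_i(q)|\le\sum_i\frac{(2M)^{M-1}}{(i-1)!(M-i)!}\le(4e)^M.
\]
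By Cauchy's estimate, the coefficient of $q^j$ in (\ref{lagr}) is within $2q_0^{-j}2^{-M}$ of $(-1)^jt^{j+1}$. Multiply this coefficient by $(-1)^jp_j$ and sum over $j$. The result $H$ has the required form, with $|H-P\circ\sigma|\le e^{cM_0}2^{-M}$ and $\sum_i|\nu_i|\le e^{cM_0}(4e)^M$. It remains to take for $M$ a large constant multiple of $\gamma^{-1}\log(1/\delta)$.
\end{proof}

\begin{lemma}\label{le5}
Let $0<\epsilon<\rho$, $N=\lfloor n^{\rho-\epsilon}\rfloor$, and $K\ge n^\kappa$ with $\kappa$ large. Let $\theta$ be uniform on $\Theta$. For each $\xi\in\alpha^{-1}\{-N,\dots,N\}^d$ there is a measurable $a_\xi:\Theta\to\mathbb C$ with $|a_\xi|\le K^{1/10}$ and
\[
\big|\EXP\{a_\xi(\theta)\phi_\theta(x)\}-e^{i\xi\cdot x}\big|\le n^{-d\rho-4}\qquad(x\in[-\alpha,\alpha]^d).
\]
\end{lemma}

\begin{proof}
\emph{First step: choice of parameters.} Since $L\le c\log n$, there is a constant $\eta\le1/4$ with $(1-3\eta^2)^L\ge n^{-\epsilon/2}$. The set $\mathcal V$ of Lemma \ref{le3} then has probability at least $n^{-c}$. Let $D_0=r(d+1)$ and $Z=K^{1/(20(D_0+1))}$. Take $H$ from Lemma \ref{le4} with $\delta=n^{-(d+1)\rho-5}$ and $\gamma=c'\log n/\log K$. A large constant $c'$ ensures $\sum_i|\nu_i|\le Z$, and a large $\kappa$ then ensures $\gamma\le\eta$.

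Set $U=A/4$, $\omega=2dN/U$ and $\Delta=\gamma/\Lambda$. The decisive estimate is
\[
\omega\Delta=\frac{8dc'N\log n}{(1-3\eta^2)^{L-1}R_n}\le n^{-\epsilon/2+o(1)}\le\frac1{12}.
\]
In particular $\Delta\le U/2$.

\emph{Second step: a wave as a mixture of steps.} Fix $v\in\mathcal V$ and put $H_v(u)=H(y_v(u_v+u))$. Then $|H_v|\le2$, and $|H_v(u)-1_{\{u>0\}}|\le\delta$ for $|u|\ge\Delta$. For $|u|\le U/2$ we have
\[
e^{i\omega u}=e^{-i\omega U}+\int_{-U}^Ui\omega e^{i\omega t}1_{\{u-t>0\}}\,dt.
\]
Replacing the steps by $H_v$ gives
\begin{equation}\label{wave}
\left|e^{-i\omega U}H_v(u+U)+\int_{-U}^Ui\omega e^{i\omega t}H_v(u-t)\,dt-(1+\chi_v)e^{i\omega u}\right|\le(1+4dN)\delta,
\end{equation}
where $\chi_v=i\omega\int_{-\Delta}^\Delta e^{-i\omega t}(H_v(t)-1_{\{t>0\}})\,dt$ does not depend on $u$, and $|\chi_v|\le6\omega\Delta\le1/2$.

Insert $u=\xi\cdot x/\omega\in[-U/2,U/2]$. Then $H_v(u-t)=\sum_j\nu_j\phi_{\theta(v,t,j)}(x)$ with the following weight vectors $\theta(v,t,j)$. The input weights are those for which $z_k^{(1)}=e_k(\xi\cdot x/\omega+u_v-t)$ for $k=1,\dots,r$. The hidden weights are $v$, except that $w_{1,0}^{(L-1)}$ is increased by $b_j$. The input weights are bounded by $3A/4$, and the modified bias by $B/2+2/r\le B$.

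Divide (\ref{wave}) by $1+\chi_v$. This represents $e^{i\xi\cdot x}$, up to an error $n^{-d\rho-5}$, as a mixture of the $\phi_{\theta(v,t,j)}(x)$ over $(t,j)$. The mixing measure is dominated by a measure of mass $2(1+4dN)Z\le n^\rho Z$ that does not depend on $v$.

\emph{Third step: a bounded density.} Average over $v$ uniformly distributed on $\mathcal V$; here $u_v$ and $\chi_v$ are continuous in $v$. In addition, perturb the $D_0$ input weights independently and uniformly on $[-\delta',\delta']$, where $\delta'=hn^{-(d+1)\rho-5}/Z$. By Lemma \ref{le1} this adds an error of at most $D_0n^{-d\rho-5}$.

For fixed $(t,j)$ the resulting random weight vector lies in $\Theta$. Its hidden weights are uniform on a translate of $\mathcal V$, and given these, its input weights are uniform on a cube of side $2\delta'$. So its density with respect to the uniform distribution on $\Theta$ is at most $n^c(A/\delta')^{D_0}$. The whole mixture thus has a density $a_\xi$ with $|a_\xi|\le n^cZ^{D_0+1}\le K^{1/10}$.
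\end{proof}

We can now describe the trained network from both sides. Partition $[-\alpha,\alpha]^d$ into cubes of side $1/\lceil1/h\rceil$. Let $V_n$ be the space of functions that are polynomials of degree at most $s$ on each cube. Then $\dim V_n\le n^{d\rho+o(1)}$. Put $\delta_n=2^{-(\log n)^2}$, which is eventually smaller than any power of $1/n$.

\begin{lemma}\label{le6}
Assume (A2) with $\kappa$ large. There is an event of probability at least $1-n^{-3}$, depending only on the initialization and on $X_1,\dots,X_n$, whose intersection $\ev$ with $\{F_0\le\sqrt{\log n}\}$ has the following properties.

\textbf{a)} On $\ev$, the function $f_{\bw^{(t_n)}}$ is within $\delta_n$ of an element of $V_n$ on $[-\alpha,\alpha]^d$, and its partial derivatives are bounded there by $K^2/h$.

\textbf{b)} If $0<\epsilon<\rho$ and $N=\lfloor n^{\rho-\epsilon}\rfloor$, then on $\ev$
\[
F_n(\bw^{(t_n)})\le\|g-Y\|_n^2+\frac1n\qquad\text{for all }g\in\mathcal T_N\text{ with }\|g\|_\infty\le n.
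\]
If $\lambda t_n\le1$, then $\kappa\ge3\rho+2$ suffices for a).
\end{lemma}

\begin{proof}
a) By Lemma \ref{le2}, all $\theta_k^{(t_n)}$ lie in $\Theta^+$ and $\sum_k|a_k^{(t_n)}|\le K^2$. So the network is bounded by $K^2$ on the polydiscs of Lemma \ref{le1}. Apply (F1) and Cauchy's estimate.

b) Condition on the $X_j$. By Chebyshev's inequality, the average $K^{-1}\sum_ka_\xi(\theta_k^{(0)})\phi_{\theta_k^{(0)}}(X_j)$ deviates from its mean by more than $K^{-1/4}$ with probability at most $K^{-3/10}$. We exclude these events for all $\xi$ and $j$, together with the exceptional set of Lemma \ref{le2}. Their total probability is at most $n^{-3}$.

Write $g=\sum_\xi\hat g_\xi e^{i\xi\cdot x}$, so that $\sum_\xi|\hat g_\xi|\le n(2N+1)^d\le n^{d\rho+1}$. Then $a_k^*=K^{-1}\operatorname{Re}\sum_\xi\hat g_\xi a_\xi(\theta_k^{(0)})$ satisfies
\begin{equation}\label{comp}
\|a^*\|_\infty\le K^{-7/8},\qquad\max_j|f_{(a^*,\boldsymbol\theta^{(0)})}(X_j)-g(X_j)|\le2n^{-3}.
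\end{equation}
As $\|a^*\|\le K^{-3/8}$ and $t_n\ge K^{5/4}$, inequality (\ref{opt}) gives $F_n(\bw^{(t_n)})\le(\|g-Y\|_n+3n^{-3})^2+n^{-2}$. This proves b) if $\|g-Y\|_n^2\le F_0$. Otherwise b) follows from $F_n(\bw^{(t_n)})\le F_0$.
\end{proof}

The proofs of Theorems \ref{th1} and \ref{th2} use the training algorithm only through Lemma \ref{le6}. For the upper bound put $Y'=T_{\beta_n}Y$ and $m'(x)=\EXP\{Y'|X=x\}$.

\begin{lemma}\label{le7}
In the setting of Lemma \ref{le6} b), every nonrandom $g\in\mathcal T_N$ with $\|g\|_\infty\le n$ satisfies
\begin{align*}
\EXP\{1_{\ev}\|m_n-m\|_X^2\}\le{}&4\|g-m\|_X^2+n^{d\rho-1+o(1)}+c\sqrt{\EXP Y^2\cdot\EXP|Y-Y'|^2}\\
&+4\EXP\{1_{\ev^c}\|m'-Y'\|_n^2\}.
\end{align*}
\end{lemma}

\begin{proof}
Let $Z_n$ be the positive part of
\[
\sup_{f\in T_{\beta_n}V_n}\Big(\|f-m'\|_X^2-2\big(\|f-Y'\|_n^2-\|m'-Y'\|_n^2\big)\Big).
\]
Theorem 11.4 of Gy\"orfi et al.\ (2002) bounds $\PROB\{Z_n>u\}$ by $14\exp(-nu/(5136\beta_n^4))$ times the largest empirical $L_1$ covering number of $T_{\beta_n}V_n$ at radius $u/(80\beta_n)$. By (F3) and integration, $\EXP Z_n\le c(\log n)^5\dim V_n/n\le n^{d\rho-1+o(1)}$.

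Truncation is a contraction, so $\|m_n-Y'\|_n^2\le F_n(\bw^{(t_n)})$. Hence on $\ev$ Lemma \ref{le6} gives
\[
\|m_n-m'\|_X^2\le Z_n+2\|g-Y\|_n^2-2\|m'-Y'\|_n^2+3/n.
\]
Multiply by $1_{\ev}$ and take expectations. The assertion follows from $\|m-m'\|_X^2\le\EXP|Y-Y'|^2\le\EXP Y^2$ and
\begin{align*}
\EXP|g(X)-Y|^2&\le\|g-m\|_X^2+\EXP|m'(X)-Y|^2\\
&\le\|g-m\|_X^2+\EXP|m'(X)-Y'|^2+3\sqrt{\EXP Y^2\cdot\EXP|Y-Y'|^2}.\qedhere
\end{align*}
\end{proof}

The next lemma shows that the network fits the noise down to its resolution, and that this is visible in the $L_2$ error.

\begin{lemma}\label{le8}
Let $0<2\epsilon<\rho$ and assume (A2) with $\kappa$ large. Let $X\in[0,1]^d$, let $Y$ be an independent symmetric random sign, and put $\bar f=T_1f_{\bw^{(t_n)}}$.

\textbf{a)} Let $\log n\le J\le n$, and let $\bar x_1,\dots,\bar x_J\in[0,1]^d$ have mutual sup-distances at least $\ell$, where $n^{2\epsilon-\rho}\le\ell\le1$. If $\PROB\{\|X-\bar x_j\|_\infty\le h/(dnK^2)\}=1/J$ for all $j$, then $\EXP\|\bar f\|_X^2\ge cJ/n$. Neither $c$ nor the required size of $n$ depends on the distribution of $X$.

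\textbf{b)} If $\rho\le1/d$, $\log K=n^{o(1)}$ and $X$ is uniform, then $\EXP\|\bar f\|_X^2\ge n^{d\rho-1-4d\epsilon-o(1)}$.
\end{lemma}

\begin{proof}
In case b) let $\ell=1/\lfloor n^{\rho-2\epsilon}\rfloor$, and let the $\bar x_j$ be the centers of the $J=\ell^{-d}$ cubes of side $\ell$ that partition $[0,1]^d$. In both cases $\PROB\{\|X-\bar x_j\|_\infty\le\ell/4\}\ge2^{-d}/J$ and $\PROB(\ev^c)\le n^{-3}$.

\emph{First step: correlation with the noise.} Fix a smooth $\psi:\R^d\to[0,1]$ that equals one on $[-\frac14,\frac14]^d$ and is supported in $(-\frac12,\frac12)^d$. The functions $\psi_j=\psi((\cdot-\bar x_j)/\ell)$ have disjoint supports. Put
\[
S_j=\sum_{i=1}^nY_i\psi_j(X_i),\qquad U_j=\sum_{i=1}^n\psi_j(X_i)^2,\qquad g=\sum_{j:U_j\ge1}\frac{S_j}{U_j}\psi_j.
\]
The coefficients of $g$ are bounded by $\sqrt n$, and $n(1-\|g-Y\|_n^2)=\sum_{j:U_j\ge1}S_j^2/U_j\in[0,n]$. The expectation of this sum is
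\[
\sum_j\PROB\{U_j\ge1\}\ge J(1-\exp(-2^{-d}n/J))\ge cJ.
\]
For each $k\in\N$ the $2\pi$-periodic extension of $g$ is $(k,c_k\sqrt n\,\ell^{-k})$-smooth. Since $\ell N\ge n^\epsilon/2$, (F4) with a large $k$ shows that it is within $n^{-2}$ of $\mathcal T_N$. So Lemma \ref{le6} b) gives
\begin{equation}\label{fit}
F_n(\bw^{(t_n)})\le\|g-Y\|_n^2+2/n\qquad\text{on }\ev.
\end{equation}
On the other hand, $F_n(\bw^{(t_n)})\ge\|\bar f-Y\|_n^2\ge1-\frac2n\sum_iY_i\bar f(X_i)$. As $J\ge\log n$, we conclude
\begin{equation}\label{corr}
\EXP\Big\{1_{\ev}\sum_{i=1}^nY_i\bar f(X_i)\Big\}\ge cJ.
\end{equation}

\emph{Second step: proof of a).} On $\ev$, Lemma \ref{le6} a) gives $|\bar f(x)-\bar f(\bar x_j)|\le1/n$ on the part of the support of $X$ near $\bar x_j$. Hence $\sum_iY_i\bar f(X_i)\le1+\sum_j\bar f(\bar x_j)S_j$. Here $\EXP\sum_jS_j^2=n$. So (\ref{corr}) and the Cauchy--Schwarz inequality yield $\EXP\{1_{\ev}\sum_j\bar f(\bar x_j)^2\}\ge cJ^2/n$. Finally, $\|\bar f\|_X^2\ge\frac1{2J}\sum_j\bar f(\bar x_j)^2-n^{-2}$ on $\ev$.

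\emph{Third step: proof of b).} Now $s=n^{o(1)}$. Let $Q_1,\dots,Q_{J'}$ be the cubes defining $V_n$ that lie in $[0,1]^d$, so $J'\le n^{d\rho+o(1)}$. On $\ev$ let $P_j$ be the Taylor polynomial that approximates the network on $Q_j$, and let $M_j=\min\{1,\sup_{Q_j}|P_j|\}$. Define
\[
W_j=\sup_{\deg P\le s}\ \sum_{i:X_i\in Q_j}Y_i\,T_1P(X_i).
\]
If $M_j>0$, then $T_1P_j=M_jT_1(P_j/M_j)$ on $Q_j$. Hence $\sum_iY_i\bar f(X_i)\le1+\sum_jM_jW_j$ on $\ev$.

Condition on the $X_i$, and suppose that $n_j$ of them lie in $Q_j$. A $1/n$-cover from (F3) and Hoeffding's inequality bound the conditional mean of $W_j^2$ by $c\,n_j(s+1)^d\log n$. So $\EXP\sum_jW_j^2\le n^{1+o(1)}$, and (\ref{corr}) gives $\EXP\{1_{\ev}\sum_jM_j^2\}\ge J^2n^{-1-o(1)}$.

By (F2), $|T_1P_j|\ge M_j/2$ on a fraction $(4ds^2)^{-d}=n^{-o(1)}$ of $Q_j$. Therefore
\[
\EXP\|\bar f\|_X^2\ge\frac{J^2}{J'}\,n^{-1-o(1)}-\delta_n^2\ge n^{d\rho-1-4d\epsilon-o(1)}.\qedhere
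\]
\end{proof}

\subsection{Proof of Theorem \ref{th1}}
a) Apply Lemma \ref{le7} with $\epsilon=\rho/2$ and a fixed trigonometric polynomial $g$ of period $2\pi\alpha$. By Markov's inequality $\PROB(\ev^c)\to0$. The variables $|m'(X_i)-Y_i'|^2$ are dominated by $(\EXP\{|Y_i|\,|X_i\}+|Y_i|)^2$, which are identically distributed and integrable. So the last term in Lemma \ref{le7} tends to zero, as do the second and third. Thus
\[
\limsup_{n\to\infty}\EXP\{1_{\ev}\|m_n-m\|_X^2\}\le4\|g-m\|_X^2.
\]
These $g$ are dense in $C([-\alpha,\alpha]^d)$ and hence in $L_2(\PROB_X)$. This proves a).

b) Choose $\epsilon>0$ with $\rho-2\epsilon>1/d$. Let $X=\sum_{j\ge1}\tau_jU_j$, where the $U_j$ are independent and uniform on $\{0,1/M_j,\dots,(M_j-1)/M_j\}^d$. Let $Y$ be an independent symmetric random sign.

We choose the constants recursively, starting with $\tau_1=1/2$. Given $\tau_j$ and $M_1,\dots,M_{j-1}$, set $M_j=\lfloor n_j^{1/d}/(M_1\cdots M_{j-1})\rfloor$. Here $n_j\ge j$ is taken so large that $M_j\ge1$ and $\tau_j/(2M_j)\ge n_j^{2\epsilon-\rho}$. Then choose $0<\tau_{j+1}\le\tau_j/(4M_j)$ such that $2\tau_{j+1}$ is at most the value of $h/(dnK^2)$ at $n=n_j$.

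We have $X\in[0,1]^d$. The $j$-th partial sum of $X$ is uniform on $J=(M_1\cdots M_j)^d\in[2^{-d}n_j,n_j]$ points with mutual sup-distances at least $\tau_j/(2M_j)$, and the remainder is bounded by $2\tau_{j+1}$. So Lemma \ref{le8} a) gives $\EXP\|\bar f\|_X^2\ge c$ for $n=n_j$ and all large $j$. Since $\|\bar f\|_X^2\le\min\{1,\|m_n-m\|_X^2\}$, this proves b).\hfill$\Box$

\subsection{Auxiliary result for the proof of Theorem \ref{th2}}
\begin{lemma}\label{le9}
Assume that the conclusion of Lemma \ref{le6} a) holds, and let $p,\epsilon>0$. For each large $n$ there is a $(p,1)$-smooth function $m$ of $x^{(1)}$ alone, with $\|m\|_\infty\le1$, such that uniform $X$ and $Y=m(X)$ give
\[
\EXP\|m_n-m\|_X^2\ge c\,n^{-2p(\rho+\epsilon)}.
\]
\end{lemma}

\begin{proof}
The restrictions of elements of $V_n$ to segments $[0,1]\times\{x'\}$ belong to one space $V_n'$ of univariate piecewise polynomials, of dimension at most $n^{\rho+o(1)}$. Let $M=\lceil n^{\rho+\epsilon}\rceil$, and let $\psi\not\equiv0$ be smooth with support in $(0,1)$. For a small constant $c$ the functions $cM^{-p}\sum_{j=0}^{M-1}\pm\psi(Mu-j)$ are $(p,1)$-smooth and bounded by one. By the Varshamov--Gilbert bound, $e^{cM}$ of them have mutual $L_1[0,1]$ distances greater than $4\delta$, where $\delta=cM^{-p}$.

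By (F3), $T_{\beta_n}V_n'$ has a $\delta$-cover of size at most $\exp(n^{\rho+o(1)})<e^{cM}$. So one of these functions, which we call $m$, has distance at least $\delta$ from $T_{\beta_n}V_n'$. On $\ev$, integration over $x'$ gives $\int|m_n-m|\,d\PROB_X\ge\delta-\delta_n$. The assertion follows since $\PROB(\ev)\ge1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}
We apply the lemmas with a sufficiently small $\epsilon'$ in place of $\epsilon$.

\emph{Upper bound.} The error never exceeds $(\beta_n+C)^2$, which suffices if $e(\rho)=0$. Let $0<\rho<1/d$. Multiply $m$ by a smooth function that equals one on $[0,1]^d$ and is supported in $(-1,2)^d$, and extend the product with period $2\pi$. The result is $(p,c)$-smooth, because the bounds on $m$ and on its H\"older constant also bound its intermediate derivatives. By (F4) there is $g\in\mathcal T_N$ with $\|g\|_\infty\le c$ and $\|g-m\|_X\le cN^{-p}$.

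Uniformly over $\mathcal D(p,C)$, the exponential moment condition gives $\EXP|Y-Y'|^2\le n^{-3}$ and
\[
\PROB(\ev^c)\le n^{-3}+\exp(n-n\sqrt{\log n}/C^2)\le2n^{-3}.
\]
So Lemma \ref{le7} yields $\EXP\|m_n-m\|_X^2\le c\,n^{-2p(\rho-\epsilon')}+n^{d\rho-1+o(1)}$.

\emph{Lower bound.} Lemma \ref{le9} gives the bound $n^{-2p\rho-\epsilon}$, which settles $\rho=0$. For $\rho>0$ let $X$ be uniform on a regular grid of $J=\lfloor n^{\min\{\rho-2\epsilon',1/d\}}\rfloor^d$ points, and let $Y$ be an independent symmetric random sign. Then $m=0$ and $|m_n|\ge|\bar f|$, so Lemma \ref{le8} a) gives the bound $n^{-\max\{1-d\rho,0\}-\epsilon}$. Under the additional conditions of the theorem, Lemma \ref{le8} b) gives the same bound for uniform $X$. All these distributions belong to $\mathcal D(p,C)$.\hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}
Here $\rho=1/(1+d)$, $\lambda t_n=1$ and $K\ge n^{3\rho+2}$, so Lemma \ref{le2} and Lemma \ref{le6} a) apply. The proof of Lemma \ref{le8} b) uses a larger $\kappa$, and the smoothness of the $\psi_j$, only to obtain (\ref{fit}). We verify (\ref{fit}) for other functions $\psi_j$, built from approximate indicator functions of cubes as in Drews and Kohler (2023).

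Take $0<2\epsilon<\rho$ and $\ell,J,\bar x_j$ as in that proof. For each $j$ consider a subnetwork in which $z_1^{(1)},\dots,z_{2d}^{(1)}$ are the functions
\[
\frac A2\Big(\pm(x^{(k)}-\bar x_j^{(k)})-\frac{3\ell}8\Big)\qquad(k=1,\dots,d),
\]
and in which
\[
z_1^{(2)}=\frac B4-\frac B2\sum_{i\le2d}\sigma(z_i^{(1)}),\qquad z_1^{(l+1)}=\frac B2\sigma(z_1^{(l)})-\frac B4\quad(l\ge2).
\]
Call $\theta$ suitable for $j$ if all weights leading into these neurons are within one of the values just specified. This has probability at least $A^{-2d(d+1)}B^{-(r+1)(L-1)}=n^{-2d-o(1)}$.

Let $\theta$ be suitable and $x\in[0,1]^d$. Since $A\ell\ge n^{2\epsilon}$ and $B\ge20(\log n)^2$, induction on $l\ge2$ gives $z_1^{(l)}\ge B/5$ if $\|x-\bar x_j\|_\infty\le\ell/4$, and $z_1^{(l)}\le-B/5$ if $\|x-\bar x_j\|_\infty\ge\ell/2$. So $\phi_\theta(x)$ is within $n^{-5}$ of one in the first case and of zero in the second.

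Reserve for the $J\le n$ indices $j$ disjoint groups of $n^{6d+r+1}$ subnetworks. By Chernoff's bound, with probability at least $1-n^{-3}$ every group contains $n^6$ suitable ones. On $[0,1]^d$ their average is within $n^{-5}$ of a $[0,1]$-valued function $\psi_j$ that equals one for $\|x-\bar x_j\|_\infty\le\ell/4$ and vanishes for $\|x-\bar x_j\|_\infty\ge\ell/2$. On the exceptional event we keep the original $\psi_j$. In either case the $\psi_j$ are independent of the data.

Define $g$ from these $\psi_j$ as before. Outside the exceptional event, $g$ is within $n^{-3}$ of a network $f_{(a^*,\boldsymbol\theta^{(0)})}$ with $\|a^*\|^2\le J\cdot n/n^6\le n^{-4}$. As $1/h\le n^{1/2+o(1)}$ and $\|g-Y\|_n\le1$, inequality (\ref{opt}) implies (\ref{fit}). The rest of the proof of Lemma \ref{le8} b) is unchanged and gives the lower bound $n^{-1/(1+d)-4d\epsilon-o(1)}$. Since $\epsilon$ can be taken arbitrarily small, the theorem follows.\hfill$\Box$

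\subsection{Proof of Theorem \ref{th4}}
In a) we have $\rho=1/(2p+d)$ for every $\kappa$, so Theorem \ref{th2} applies. In b) we have $R_n=n^{\rho+o(1)}$. If $\rho>0$, then $K$ eventually exceeds every power of $n$, and Theorem \ref{th2} applies for every $\epsilon$, with $e(\rho)=2p\rho$. If $\rho=0$, the upper bound follows from the truncation and the lower bound from Lemma \ref{le9}, for which $\kappa=5$ suffices.\hfill$\Box$

\subsection{Proof of Theorem \ref{th5}}
It is enough to prove Lemma \ref{le6} for Adam. Write $\bw^{(t+1)}=\bw^{(t)}-\lambda u_t$.

\emph{First step: bounded updates.} The Cauchy--Schwarz inequality gives
\[
\|u_t\|_\infty\le C_0:=\big((1-\mu_1^2/\mu_2)(1-\mu_2)\big)^{-1/2}.
\]
Hence $|a_k^{(t)}|\le C_0$ and $\|\theta_k^{(t)}-\theta_k^{(0)}\|\le C_0\sqrt{D/L}\le c$ for all $k$ and $t\le t_n$. So $\theta_k^{(t)}\in\Theta^+$ and $\sum_k|a_k^{(t)}|\le K^2$, which proves part a) of Lemma \ref{le6}.

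\emph{Second step: descent.} We use that Adam with small steps is close to a smoothed sign descent (cf.\ Ma, Wu and E (2022)). As in Lemma \ref{le2}, $\|\nabla^2F_n\|\le Kn^c\le K^{3/2}$ on the convex set where all $|a_k|\le C_0$ and all $\theta_k\in\Theta^+$. Each step has length at most $\lambda K$, so $\|G_t-G_{t-j}\|\le j\lambda K^3$. By the triangle inequality for weighted means, $\hat m_t=G_t+O(\lambda K^3)$ and $\sqrt{\hat v_t}=|G_t|+O(\lambda K^3)$ in each component. Thus
\begin{equation}\label{sign}
(|G_{t,j}|+\zeta)\,u_{t,j}=G_{t,j}+O(\lambda K^3)\qquad\text{for every component }j.
\end{equation}
If $G_{t,j}u_{t,j}<0$, this forces $G_{t,j}=O(\lambda K^3)$. There are at most $K^2$ components, so Taylor's formula gives, with a constant $c_2$,
\[
F_n(\bw^{(t)})-F_n(\bw^{(t+1)})\ge\lambda\sum_j|G_{t,j}u_{t,j}|-c_2\lambda^2K^5.
\]
Take $g$ as in Lemma \ref{le6} b) and define
\[
\Delta_t=F_n(\bw^{(t)})+c_2(t_n-t)\lambda^2K^5-\|g-Y\|_n^2-\frac1{2n}.
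\]
The second summand lies in $[0,c_2/K]$, and $\Delta_t-\Delta_{t+1}\ge\lambda\sum_j|G_{t,j}u_{t,j}|\ge0$. So it suffices to show $\Delta_{t^*}\le1/(2n)$ for $t^*=\lceil K^{-1/4}/\lambda\rceil\le t_n$. We may assume $\Delta_t>0$ for all $t\le t^*$. In particular $\|g-Y\|_n^2\le F_0$.

\emph{Third step: a Lyapunov function.} Take $a^*$ from (\ref{comp}), whose construction does not involve the training. For $t\le t^*$, replacing $\boldsymbol\theta^{(0)}$ by $\boldsymbol\theta^{(t)}$ changes the network with outer weights $a^*$ by at most $K^{1/8}\cdot Dh^{-1}\cdot2C_0K^{-1/4}\le n^{-3}$. Hence $F_n(a^*,\boldsymbol\theta^{(t)})\le\|g-Y\|_n^2+n^{-2}$, and convexity in $a$ gives
\[
\langle\nabla_aF_n(\bw^{(t)}),a^{(t)}-a^*\rangle\ge\Delta_t+\frac1{4n}.
\]
Put $\Psi_t=\frac\zeta2\|a^{(t)}-a^*\|^2$ and $b_t=K^{-3/4}+C_0\lambda t\ge\|a^{(t)}-a^*\|_\infty$. We solve (\ref{sign}) for $\zeta u_{t,j}$ and insert the result in $\Psi_t-\Psi_{t+1}$. The error terms are $O(\lambda^2K^4)$, which is less than $\lambda/(4n)$. Therefore
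\[
\Psi_t-\Psi_{t+1}\ge\lambda\Delta_t-b_t(\Delta_t-\Delta_{t+1}).
\]
For $\Phi_t=\Psi_t+b_t\Delta_t$ and $t<t^*$ this implies
\[
\Phi_{t+1}\le\Phi_t+(C_0-1)\lambda\Delta_t\le\Phi_t\Big(1+\frac{(C_0-1)\lambda}{b_t}\Big).
\]
Since $\sum_{t<t^*}\lambda/b_t\le1+C_0^{-1}\log(b_{t^*}/b_0)$, we get $\Phi_{t^*}\le c\,\Phi_0(b_{t^*}/b_0)^{1-1/C_0}$. Finally $\Psi_0\le b_0$, $\Delta_0\le\log n$ and $b_0/b_{t^*}\le K^{-1/2}$. So for large $\kappa$
\[
\Delta_{t^*}\le\frac{\Phi_{t^*}}{b_{t^*}}\le c\log n\cdot K^{-1/(2C_0)}\le\frac1{2n}.
\]
This proves part b) of Lemma \ref{le6}.\hfill$\Box$

\end{document}
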